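\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ba}{\bm a}\newcommand{\bb}{\bm b}\newcommand{\be}{\bm e}
\newcommand{\bff}{\bm f}\newcommand{\bh}{\bm h}\newcommand{\bmm}{\bm m}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
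\newcommand{\bD}{\bm D}\newcommand{\bF}{\bm F}\newcommand{\bG}{\bm G}
\newcommand{\bI}{\bm I}\newcommand{\bP}{\bm P}\newcommand{\bQ}{\bm Q}
\newcommand{\bV}{\bm V}\newcommand{\bX}{\bm X}\newcommand{\bzero}{\bm 0}
\newcommand{\bbeta}{\bm\beta}\newcommand{\hbbeta}{\hat{\bm\beta}}
\newcommand{\bep}{\bm\varepsilon}\newcommand{\bpsi}{\bm\psi}
\newcommand{\bfeta}{\bm\eta}\newcommand{\bDelta}{\bm\Delta}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\tbh}{\tilde{\bm h}}\newcommand{\tbpsi}{\tilde{\bm\psi}}
\newcommand{\tbX}{\tilde{\bm X}}

\title{A short proof of the asymptotic normality of\\
robust $M$-estimators with convex penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellec, Shen and Zhang proved that, for Gaussian designs with
$p/n\le\gamma$, a bias-corrected robust $M$-estimator with strongly convex
penalty is asymptotically normal in all but a slowly growing number of
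coordinates. This paper gives a short proof of their theorem under the
original assumptions.

The difficulty is that the statistic is divided by the norm of the score
vector, which may be small. We bound the ratio of the estimation error to
this norm by comparing the estimator with the minimizer of the penalty.
There the residuals are independent Gaussians given the noise, so their
median absolute value is rarely small. The theorem then follows from
classical Gaussian inequalities, without Stein formulae on the sphere,
truncation events or smoothing of the penalty. The proof also gives a
non-asymptotic bound in Kolmogorov distance.
\end{abstract}

\section{Introduction}

\subsection{Robust inference in high dimensions}

The theory of $M$-estimation goes back to Huber \cite{huber}. For a location
parameter, a loss $\rho$ with derivative $\psi$ and noise $\varepsilon$, he
obtained a normal limit with variance
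$\E[\psi(\varepsilon)^2]/\E[\psi'(\varepsilon)]^2$. In regression with $n$
observations and $p$ covariates, this variance is no longer correct when $p$
is proportional to $n$ \cite{elkaroui,donoho}. A penalty adds a bias, which
has to be removed before confidence intervals can be built. This was done
for the Lasso in \cite{zhang,geer,javanmard}, and for least squares with
general convex penalties in the proportional regime in \cite{BZdebias}.

Bellec, Shen and Zhang \cite{BSZ} treated robust losses, such as the Huber
loss, combined with an arbitrary strongly convex penalty. Let $\hbbeta$ be
the estimator, $\bpsi=\psi(\by-\bX\hbbeta)$ its score vector and
$\bV=\partial\bpsi/\partial\by$. If $\bX$ has iid $N(\bzero,\bSigma)$ rows,
their Theorem 2.1 states that
\begin{equation}\label{eq:intro}
\frac{\tr(\bV)(\hat\beta_j-\beta_j)+\be_j^\top\bSigma^{-1}\bX^\top\bpsi}
{(\be_j^\top\bSigma^{-1}\be_j)^{1/2}\,\|\bpsi\|}\to^d N(0,1)
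\end{equation}
for all but $a_p$ coordinates $j$, however slowly $a_p$ tends to infinity.

Most of their proof is concerned with the denominator $\|\bpsi\|$. They
bound the sum over $j$ of the expectations of
$n(\hat\beta_j-\beta_j)^2/\|\bpsi\|^2$, each restricted to an event of high
probability \cite[Lemma A.2]{BSZ}. This uses integration by parts, explicit
Jacobians for smooth penalties, a matrix lower bound on $\bV$, and a theorem
on the uniform approximation of convex functions by analytic ones. The
events involve the norm of the Gaussian vector being integrated. That norm
is therefore held fixed, and first and second order Stein formulae are
developed on the sphere \cite[Appendices B and C]{BSZ}.

We know of no other proof of the theorem. Among later works, the closest is
that of Bellec and Shen \cite[Proposition 7.1]{BS}, who give a Gaussian
approximation for normalized vector fields and apply it to individual
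residuals. To deduce \eqref{eq:intro} from it, one needs the above bound
without the restricting events. Bellec \cite{Bsingle} studies de-biasing in
single-index models, with a different pivot and a penalty minimized at the
origin. Bellec and Koriyama \cite{BK} bound $\tr(\bV)$ from below for
unregularized estimators. Louart \cite{louart} allows non-Gaussian designs,
but requires a smooth, uniformly convex loss and a quadratic penalty.

\subsection{Contributions}

\begin{enumerate}
\item We prove the unrestricted bound
\begin{equation}\label{eq:intro-ratio}
\E\bigl[n\|\hbbeta-\bbeta\|^2/\|\bpsi\|^2\bigr]\le C
\end{equation}
by a counting argument that never differentiates the estimator. Let $\bb_0$
minimize the penalty. If $\bpsi$ is small, then $\hbbeta$ is close to
$\bb_0$, and half of the residuals at $\bb_0$ lie in a short interval. Given
the noise, these residuals are independent Gaussians with standard deviation
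$\|\bSigma^{1/2}(\bb_0-\bbeta)\|$. Hence $\bb_0$, and with it $\hbbeta$,
must be close to $\bbeta$. This argument is the new ingredient. The
comparison with $\bb_0$ is itself standard, and it serves in
\cite[Proposition D.2]{BSZ} and \cite[Section 2]{Bsingle} to show that
$\bpsi\ne\bzero$.

\item With \eqref{eq:intro-ratio}, none of the tools listed above for
handling the denominator is needed. Two known ingredients remain: the normal
approximation of \cite{BZdebias,BS}, applied conditionally as in
\cite{BZdebias,BSZ}, and the perturbation inequality of \cite{Bout} and
\cite[Proposition C.4]{BSZ}. We prove both in a few lines. Only textbook
results are quoted, namely Rademacher's theorem, basic facts on Gaussian
Sobolev spaces, and the tail bound for the norm of a Gaussian matrix.

\item The conclusion is slightly stronger than the original one. It is
non-asymptotic and uniform in the argument of the distribution function.
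\end{enumerate}

\section{Model and main results}

\subsection{Model and assumptions}

The data are a matrix $\bX\in\R^{n\times p}$ with rows $\bx_i^\top$ and a
response $\by=\bX\bbeta+\bep$, where $\bbeta\in\R^p$ is deterministic. The
estimator is
\begin{equation}\label{eq:estimator}
\hbbeta=\argmin_{\bb\in\R^p}\ \frac1n\sum_{i=1}^n\rho(y_i-\bx_i^\top\bb)+g(\bb).
\end{equation}
The four assumptions below are those of \cite{BSZ}. The positive constants
$L,K,\tau,\kappa,\gamma$ are fixed, while everything else may change with
$(n,p)$.

\begin{assumption}[Loss]\label{as:loss}
The function $\rho:\R\to\R$ is convex and differentiable, $\psi=\rho'$ is
$L$-Lipschitz, and $\psi'+\psi^2\ge K^2$ almost everywhere.
\end{assumption}

\begin{assumption}[Penalty]\label{as:penalty}
The function $g:\R^p\to\R$ is such that $g-\tau\|\cdot\|^2/2$ is convex.
\end{assumption}

\begin{assumption}[Design and noise]\label{as:design}
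The $\bx_i$ are iid $N(\bzero,\bSigma)$, and the spectrum of $\bSigma$ lies
in $[\kappa,1/\kappa]$. The vector $\bep$ has a Lebesgue density and is
independent of $\bX$.
\end{assumption}

\begin{assumption}[Dimensions]\label{as:dim}
$p\le\gamma n$.
\end{assumption}

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the Euclidean,
operator and Frobenius norms, $\be_j$ for the canonical basis vectors,
$D\bff$ for the Jacobian of a map $\bff$, and $\Phi$ for the $N(0,1)$
distribution function. With $\psi$ acting componentwise, set
\[
\bh=\hbbeta-\bbeta,\qquad \bpsi=\psi(\bep-\bX\bh).
\]
We shall use only two properties of the problem \eqref{eq:estimator}, its
optimality condition and the strong monotonicity of the subdifferential:
\begin{gather}
\bX^\top\bpsi/n\in\partial g(\hbbeta),\label{eq:kkt}\\
(\bv-\bw)^\top(\ba-\bb)\ge\tau\|\ba-\bb\|^2
\quad\text{for all }\bv\in\partial g(\ba),\ \bw\in\partial g(\bb).
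\label{eq:monotone}
\end{gather}
We regard $\bh$ and $\bpsi$ as functions of $(\bep,\bX)$. Let $\bV$ and
$\bD_j$ be the $n\times n$ Jacobians of $\bpsi$ with respect to $\bep$ and
to the $j$-th column of $\bX$. For fixed $\bX$, the vector $\by$ is a
translate of $\bep$. Thus $\bV$ is the observable Jacobian of
$\by\mapsto\psi(\by-\bX\hbbeta)$, denoted by $[\nabla_{\by}\bpsi]^\top$ in
\cite{BSZ}.

For $j\in[p]=\{1,\dots,p\}$, put
\[
\Omega_{jj}=\be_j^\top\bSigma^{-1}\be_j\ge\kappa,\qquad
\bz_j=\Omega_{jj}^{-1}\bX\bSigma^{-1}\be_j,\qquad
\bQ_j=\bI_p-\Omega_{jj}^{-1}\bSigma^{-1}\be_j\be_j^\top .
\]
The jointly Gaussian variables $\bQ_j^\top\bx_i$ and
$\bx_i^\top\bSigma^{-1}\be_j$ have covariance $\bQ_j^\top\be_j=\bzero$.
Consequently
\begin{equation}\label{eq:split}
\bX=\bX\bQ_j+\bz_j\be_j^\top,\qquad
\Omega_{jj}^{1/2}\bz_j\sim N(\bzero,\bI_n)
\text{ is independent of }(\bep,\bX\bQ_j).
\end{equation}

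\subsection{Main result}

The two pivots of \cite{BSZ} are
\[
\xi_j=\frac{\bpsi^\top\bz_j+n^{-1}\|\bz_j\|^2h_j\tr(\bV)}{\|\bpsi\|},
\qquad
\xi_j'=\frac{\bpsi^\top\bz_j+\Omega_{jj}^{-1}h_j\tr(\bV)}{\|\bpsi\|}.
\]
Both are defined almost surely, by Lemma~\ref{lem:ratio} and
Proposition~\ref{prop:derivatives} below. We measure their distance to
normality by
\[
d_j=\sup_{t\in\R}\Bigl\{
\bigl|\P(\Omega_{jj}^{1/2}\xi_j\le t)-\Phi(t)\bigr|
+\bigl|\P(\Omega_{jj}^{1/2}\xi_j'\le t)-\Phi(t)\bigr|\Bigr\}.
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:loss}--\ref{as:dim} hold and that
$\E\|\bSigma^{1/2}\bh\|^2\le\mathscr R<\infty$. There is a constant $C_*>0$,
depending only on $(\mathscr R,L,K,\tau,\kappa,\gamma)$, such that
\begin{equation}\label{eq:main}
\sum_{j=1}^p d_j^4\le C_* .
\end{equation}
In particular, for every positive sequence $a_p\to\infty$ there are sets
$J_{n,p}\subseteq[p]$ with $|J_{n,p}|\ge p-a_p$ and
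\begin{equation}\label{eq:main-limit}
\max_{j\in J_{n,p}}d_j\le(C_*/a_p)^{1/4}\to0\qquad\text{as }p\to\infty .
\end{equation}
\end{theorem}

Statement \eqref{eq:main-limit} contains \cite[Theorem 2.1]{BSZ}.
Appendix~\ref{sec:proof} contains the proof. The bound \eqref{eq:main} also
makes \cite[Corollary 2.2]{BSZ} quantitative.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, for every $\upsilon>0$, at most
$C_*/\upsilon^4$ coordinates satisfy $d_j>\upsilon$.
\end{corollary}

\begin{proof}
Each such coordinate contributes more than $\upsilon^4$ to the sum in
\eqref{eq:main}.
\end{proof}

\appendix

\section{Proof of the main result}\label{sec:proof}

From now on the hypotheses of Theorem~\ref{thm:main} are in force. The
letter $C$ denotes constants that depend only on
$(\mathscr R,L,K,\tau,\kappa,\gamma)$.

\subsection{Supporting propositions}

The next three statements are independent of each other. They are proved in
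Appendices \ref{sec:gauss}, \ref{sec:ratio} and \ref{sec:derivatives}.

\begin{proposition}\label{prop:gauss}
Let $\bz\sim N(\bzero,\bI_n)$ and let $\bF:\R^n\to\R^n$ be locally
Lipschitz. Evaluating all functions at $\bz$, assume that $\bF\ne\bzero$
almost surely and that $\E[\|D\bF\|_F^2/\|\bF\|^2]<\infty$. Put
$\bu=\bF/\|\bF\|$, $\bP=\bI_n-\bu\bu^\top$ and $\bmm=\E\bu$. Let
$\bv=\bmm/\|\bmm\|$, or $\bv=\be_1$ if $\bmm=\bzero$. Then
\[
\E\Bigl[\Bigl(\frac{\bz^\top\bF-\tr(\bP\,D\bF)}{\|\bF\|}-\bz^\top\bv\Bigr)^2\Bigr]
\le3\,\E\Bigl[\frac{\|D\bF\|_F^2}{\|\bF\|^2}\Bigr].
\]
\end{proposition}

\begin{lemma}\label{lem:ratio}
Almost surely $\bpsi\ne\bzero$. If $n\ge9$, then
$\E[n\|\bh\|^2/\|\bpsi\|^2]\le C$.
\end{lemma}

\begin{proposition}\label{prop:derivatives}
The map $(\bep,\bX)\mapsto\bpsi$ is locally Lipschitz. Almost surely it is
differentiable and, for all $j\in[p]$,
\begin{enumerate}
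\item[(i)] $\|\bV\|_{\op}\le L$;
\item[(ii)] $\|\bD_j\|_F^2\le L\|\bpsi\|^2/(n\tau)+nL^2h_j^2$;
\item[(iii)] $\bD_j\bv=-h_j\bV\bv$ for every $\bv$ orthogonal to $\bpsi$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

If $n\le8$, then \eqref{eq:main} holds because $p\le8\gamma$ and $d_j\le2$.
Let $n\ge9$ and put $q_j=\E[nh_j^2/\|\bpsi\|^2]$, so that
$\sum_jq_j\le C$ by Lemma~\ref{lem:ratio}.

Fix $j$ and condition on $(\bep,\bX\bQ_j)$. By \eqref{eq:split}, $\bpsi$ is
then a function of the standard Gaussian vector
$\bz=\Omega_{jj}^{1/2}\bz_j$, namely
\[
\bF(\bz)=\bpsi\bigl(\bep,\ \bX\bQ_j+\Omega_{jj}^{-1/2}\bz\be_j^\top\bigr),
\qquad D\bF=\Omega_{jj}^{-1/2}\bD_j .
\]
This function is locally Lipschitz and almost surely nonzero. By
Proposition~\ref{prop:derivatives}(ii), the unconditional expectation of
$\|D\bF\|_F^2/\|\bF\|^2$ is at most $C(n^{-1}+q_j)$. By Fubini's theorem,
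Proposition~\ref{prop:gauss} therefore applies for almost every value of
$(\bep,\bX\bQ_j)$. Its unit vector $\bv$ is a measurable function of
$(\bep,\bX\bQ_j)$, so $Z_j=\bz^\top\bv$ is $N(0,1)$. Integrating the
conditional bound gives
\begin{equation}\label{eq:T}
\E(T_j-Z_j)^2\le C(n^{-1}+q_j),\qquad
T_j=\frac{\Omega_{jj}^{1/2}\bz_j^\top\bpsi-\Omega_{jj}^{-1/2}\tr(\bP\bD_j)}
{\|\bpsi\|},
\end{equation}
where $\bP=\bI_n-\bu\bu^\top$ and $\bu=\bpsi/\|\bpsi\|$.

By Proposition~\ref{prop:derivatives}(iii), $\bD_j\bP=-h_j\bV\bP$, so that
$\tr(\bP\bD_j)=-h_j\{\tr(\bV)-\bu^\top\bV\bu\}$. Hence
\[
\Omega_{jj}^{1/2}\xi_j'-T_j
=\frac{h_j\,\bu^\top\bV\bu}{\Omega_{jj}^{1/2}\|\bpsi\|},
\qquad
\Omega_{jj}^{1/2}(\xi_j-\xi_j')
=\frac{h_j\tr(\bV)}{\Omega_{jj}^{1/2}\|\bpsi\|}
\Bigl(\frac{\|\bz\|^2}{n}-1\Bigr).
\]
We have $|\bu^\top\bV\bu|\le L$ and $|\tr(\bV)|\le nL$ by
Proposition~\ref{prop:derivatives}(i), and $\E(\|\bz\|^2/n-1)^2=2/n$. By the
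Cauchy--Schwarz inequality, each of the two differences has $L^1$ norm at
most $L(2q_j/\kappa)^{1/2}$. Together with \eqref{eq:T}, this shows that
\begin{equation}\label{eq:L1}
\E|T-Z_j|\le C(n^{-1}+q_j)^{1/2}
\qquad\text{for }T=\Omega_{jj}^{1/2}\xi_j\text{ and }T=\Omega_{jj}^{1/2}\xi_j'.
\end{equation}

Since $\Phi$ is $1$-Lipschitz, for all $t\in\R$ and $r>0$,
\[
|\P(T\le t)-\Phi(t)|\le r+\P(|T-Z_j|>r)\le r+\E|T-Z_j|/r .
\]
Taking $r=(n^{-1}+q_j)^{1/4}$ and using \eqref{eq:L1} gives
$d_j^4\le C(n^{-1}+q_j)$. Summing over $j$ proves \eqref{eq:main}, because
$p/n\le\gamma$. Finally, by \eqref{eq:main} the set
$J_{n,p}=\{j:d_j^4\le C_*/a_p\}$ omits at most $a_p$ indices. This proves
\eqref{eq:main-limit}.\qed

\section{Gaussian integration by parts}\label{sec:gauss}

Let $\bz\sim N(\bzero,\bI_n)$. Let $\mathcal W$ be the Gaussian Sobolev
space of weakly differentiable maps $\bff:\R^n\to\R^n$ with
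$\E\|\bff\|^2+\E\|D\bff\|_F^2<\infty$. It is complete, and smooth compactly
supported maps are dense in it \cite[Section 1.5]{bogachev}. Write
$\delta(\bff)=\bz^\top\bff-\tr(D\bff)$. Every $\bff\in\mathcal W$ satisfies
\begin{equation}\label{eq:classical}
\E\|\bff-\E\bff\|^2\le\E\|D\bff\|_F^2,
\qquad
\E[\delta(\bff)^2]\le\E\|\bff\|^2+\E\|D\bff\|_F^2 .
\end{equation}
The first is the Poincar\'e inequality \cite[Theorem 1.6.4]{bogachev}. The
second is the classical $L^2$ bound for the divergence
\cite[Proposition 1.3.1]{nualart}; see also the second order Stein formula
of \cite{BZstein}. For smooth compactly supported $\bff$, it comes from
$\partial_i\delta(\bff)=f_i+\delta(\partial_i\bff)$ and two uses of
$\E[\delta(\bff)\phi]=\E[\bff^\top\nabla\phi]$, which give
$\E[\delta(\bff)^2]=\E\|\bff\|^2+\sum_{i,k}\E[\partial_if_k\,\partial_kf_i]$.
The general case follows by density.

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
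For $r>0$, the map $\bu_r=\bF/(\|\bF\|^2+r)^{1/2}$ is locally Lipschitz, and
\[
\|\bu_r\|\le1,\qquad
D\bu_r=\frac{(\bI_n-\bu_r\bu_r^\top)D\bF}{(\|\bF\|^2+r)^{1/2}},\qquad
\|D\bu_r\|_F\le\frac{\|D\bF\|_F}{\|\bF\|}.
\]
By dominated convergence as $r\to0$, we get $\bu\in\mathcal W$ with
$D\bu=\bP\,D\bF/\|\bF\|$. Since $\bu$ and $\bv$ are unit vectors and
$\|\bmm\|\le1$, the Poincar\'e inequality gives
\[
\E\|\bu-\bv\|^2=2(1-\|\bmm\|)\le2(1-\|\bmm\|^2)
=2\,\E\|\bu-\bmm\|^2\le2\,\E\|D\bu\|_F^2 .
\]
The second inequality in \eqref{eq:classical} now yields
$\E[\delta(\bu-\bv)^2]\le3\,\E\|D\bu\|_F^2$. This is the claim, because
$\|D\bu\|_F\le\|D\bF\|_F/\|\bF\|$.
\end{proof}

\section{Bound on
\texorpdfstring{$n\|\bh\|^2/\|\bpsi\|^2$}{the ratio of error to score}}
\label{sec:ratio}

We use the condition $\psi'+\psi^2\ge K^2$ only through the following
consequence: there is $t_0\in\R$ such that
\begin{equation}\label{eq:inverse}
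|\psi(t)|\le K/2\quad\Longrightarrow\quad|t-t_0|\le2K^{-2}|\psi(t)| .
\end{equation}
Indeed, $I=\{t:|\psi(t)|\le K/2\}$ is an interval on which $\psi'\ge K^2/2$
almost everywhere. If $I$ is empty, any $t_0$ will do. Otherwise $I$ is
bounded, and $\psi$ increases from $-K/2$ to $K/2$ across it. We take for
$t_0$ the zero of $\psi$ and integrate $\psi'$ between $t_0$ and $t$.

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Put $s=\|\bpsi\|/\sqrt n$ and $A=\|\bX\|_{\op}/\sqrt n$. The matrix
$\bG=\bX\bSigma^{-1/2}$ has iid $N(0,1)$ entries, so
$\P(\|\bG\|_{\op}>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$ for $t>0$
\cite[Theorem II.13]{DS}. Hence $\E A^8\le C$.

\medskip\noindent
\emph{Step 1: comparison with the minimizer of the penalty.}
Let $\bb_0$ be the minimizer of $g$. The vector $\bh_0=\bb_0-\bbeta$ is
deterministic. Since $\bzero\in\partial g(\bb_0)$, \eqref{eq:kkt} and
\eqref{eq:monotone} give $\tau\|\bh-\bh_0\|\le\|\bX^\top\bpsi\|/n$.
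Therefore
\begin{equation}\label{eq:anchor}
\|\bh-\bh_0\|\le As/\tau,\qquad
n^{-1/2}\|\bX(\bh-\bh_0)\|\le A^2s/\tau .
\end{equation}
If $s=0$, then $\bh=\bh_0$, and $\varepsilon_1-\bx_1^\top\bh_0=t_0$ by
\eqref{eq:inverse}. This has probability zero by
Assumption~\ref{as:design}, which proves the first claim. If $\bh_0=\bzero$,
the second claim follows from \eqref{eq:anchor}. We may thus assume that
$\sigma=\|\bSigma^{1/2}\bh_0\|>0$.

\medskip\noindent
\emph{Step 2: the median residual at $\bb_0$ is rarely small.}
Let $w_i=(\varepsilon_i-\bx_i^\top\bh_0-t_0)/\sigma$. Let $W$ be the $k$-th
smallest of $|w_1|,\dots,|w_n|$, where $k=\lceil n/2\rceil\ge5$. Given
$\bep$, the $w_i$ are independent Gaussian variables of variance one, so
$\P(|w_i|\le t\mid\bep)\le t$ for $t>0$. A union bound over sets of $k$
indices gives $\P(W\le t)\le2^nt^k\le(4t)^k$. Hence
\begin{equation}\label{eq:W}
\E[(4W)^{-4}]=\int_0^\infty\P(4W<x^{-1/4})\,dx
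\le1+\int_1^\infty x^{-k/4}\,dx\le5 .
\end{equation}

\medskip\noindent
\emph{Step 3: a small score forces a small median.}
Suppose that $0<s\le K/4$. At most $n/4$ indices satisfy $|\psi_i|>2s$. By
\eqref{eq:anchor}, at most $n/4$ satisfy
$|\bx_i^\top(\bh-\bh_0)|>2A^2s/\tau$. At least $k$ indices remain. For each
of them $|\psi_i|\le2s\le K/2$, so \eqref{eq:inverse} gives
\[
\sigma|w_i|\le|\varepsilon_i-\bx_i^\top\bh-t_0|+|\bx_i^\top(\bh-\bh_0)|
\le Ms,\qquad M=\frac4{K^2}+\frac{2A^2}{\tau}.
\]
Thus $\sqrt\kappa\,\|\bh_0\|\le\sigma\le Ms/W$. We combine this with
\eqref{eq:anchor} when $s\le K/4$, and use $1/s<4/K$ otherwise. In both
cases, almost surely,
\[
\frac{\|\bh\|}{s}\le\frac A\tau+\frac{M}{\sqrt\kappa\,W}+\frac{4\|\bh\|}{K}.
\]
Each term on the right has second moment at most $C$. Indeed, $\E A^8\le C$,
next $\E[M^2/W^2]\le(\E M^4)^{1/2}(\E W^{-4})^{1/2}\le C$ by \eqref{eq:W},
and $\E\|\bh\|^2\le\mathscr R/\kappa$. Since
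$\|\bh\|^2/s^2=n\|\bh\|^2/\|\bpsi\|^2$, the lemma follows.
\end{proof}

\section{Derivatives of the score vector}\label{sec:derivatives}

\begin{proof}[Proof of Proposition~\ref{prop:derivatives}]
Let $(\tbh,\tbpsi)$ be the value of $(\bh,\bpsi)$ for the noise
$\bep+\bfeta$ and the design $\tbX=\bX+\bDelta$. By \eqref{eq:kkt} and
\eqref{eq:monotone},
\[
n\tau\|\tbh-\bh\|^2
\le(\tbh-\bh)^\top\bigl\{\tbX^\top(\tbpsi-\bpsi)+\bDelta^\top\bpsi\bigr\}.
\]
The residual vector changes by $\bfeta-\bDelta\bh-\tbX(\tbh-\bh)$. As $\psi$
is nondecreasing and $L$-Lipschitz,
\[
L^{-1}\|\tbpsi-\bpsi\|^2
\le(\tbpsi-\bpsi)^\top\bigl\{\bfeta-\bDelta\bh-\tbX(\tbh-\bh)\bigr\}.
\]
When the two inequalities are added, the terms containing $\tbX$ cancel. The
Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:stability}
n\tau\|\tbh-\bh\|^2+L^{-1}\|\tbpsi-\bpsi\|^2
\le(n\tau)^{-1}\|\bDelta^\top\bpsi\|^2+L\|\bfeta-\bDelta\bh\|^2 .
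\end{equation}
With $(\bep,\bX)$ fixed, \eqref{eq:stability} shows that the map
$(\bh,\bpsi)$ is bounded on bounded sets. Applied to two points of a bounded
set, it then shows that the map is Lipschitz there. By Rademacher's theorem
the map is differentiable almost everywhere, and hence almost surely,
because $(\bep,\bX)$ has a density.

At a point of differentiability, take $\bfeta=t\bw$ and
$\bDelta=t\bv\be_j^\top$ in \eqref{eq:stability}, divide by $t^2$ and let
$t\to0$. For all $\bv,\bw\in\R^n$ we obtain
\[
\|\bV\bw+\bD_j\bv\|^2\le\frac{L}{n\tau}(\bv^\top\bpsi)^2+L^2\|\bw-h_j\bv\|^2 .
\]
For (i), take $\bv=\bzero$. For (ii), take $\bw=\bzero$ and sum over
$\bv=\be_1,\dots,\be_n$. For (iii), take $\bv$ orthogonal to $\bpsi$ and
$\bw=h_j\bv$.
\end{proof}

\end{document}
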